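# THE SINR REGION AND OPTIMUM INTEGER BIT LOADING OF PRECODED OFDM UNDER PER-SUBCARRIER POWER LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract**– Integer bit loading is considered for a known OFDM channel with $N$ subcarriers and an arbitrary power limit on each subcarrier. Any linear precoder and any number of streams are allowed, and a stream may use a constellation whenever its SINR reaches the threshold of that constellation. All achievable SINR vectors are determined, for linear receivers and for ideal decision feedback receivers. Achievability is decided by the sign of the solution of one scalar differential equation. For linear receivers and gap-approximation constellations (gap at least 1, at most $b_{\max}$ bits), this gives the exact maximum bit rate over all transceivers in $O(b_{\max}^2N^2\log N)$ operations. For linear receivers and any fixed constellation table, $O(N\log N)$ operations suffice. The minimum total power for a prescribed rate is approximated within a factor $1+\varepsilon$, with polynomial dependence on $1/\varepsilon$. Finally, in the gap model with a non-limiting $b_{\max}$, the best linear transceiver loses fewer than $0.0861N+b_{\max}$ bits relative to real-valued loading. The underlying constant $0.08607\ldots$ is sharp. Conventional loading can lose almost $N$ bits.

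**Keywords**– Optimum bit loading, spectral mask, linear precoding, majorization, discrete optimization, OFDM

## 1. INTRODUCTION

Orthogonal frequency division multiplexing (OFDM) turns a dispersive channel into $N$ parallel subcarriers. In wireline and power line systems, a spectral mask limits the power of every subcarrier. A subcarrier whose signal-to-noise ratio (SNR) falls between two constellation thresholds must use the smaller constellation, and the mask prevents the unused power from being spent elsewhere.

In this paper we ask how much can be transmitted under a mask when the restriction to one stream per subcarrier is removed.

In [1], Hatam and Masnadi-Shirazi minimize the total power subject to a target rate, a target bit error rate (BER), and limits on the power and bits of each subcarrier. Their analytical solution takes $O(N)$ operations; see also the earlier work [2]. These solutions are optimal among diagonal transceivers.

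In [3-5], majorization is used to design transceivers for prescribed signal-to-interference-plus-noise ratios (SINRs) with least total power. In [6, 7], the constellations and the linear transceiver are considered jointly, again in terms of total power. In that setting the transmit covariance can be taken diagonal in the eigenbasis of the channel. In [8], diagonal transmission is shown to be optimal under a mask as well, provided that the rates are real-valued. With a mask and integer rates, the optimum can require a nondiagonal covariance (see Section 5).

In [9-11], groups of subcarriers are merged by spreading codes in order to collect their unused power. These works show that precoding can increase the rate under a mask, but they optimize within particular families of precoders.

In this paper the problem is treated over all precoders, in the SINR threshold model of Section 2. The main result is the complete SINR region under an arbitrary mask (Theorem 1). It implies that the achievable loadings, described by the number of streams at each constellation level, are exactly the integer points of a convex set. From it we derive an exact rate maximization algorithm (Theorem 2), an approximation scheme for the power minimization problem of [1] over all precoders (Theorem 3), and the sharp cost of integer constellations for linear receivers in the gap model (Theorem 4). To our knowledge, neither the region nor an exact polynomial algorithm was previously available under a mask.

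Section 2 formulates the problem and Section 3 introduces the tools. Section 4 contains the results, and Section 5 gives two examples. Proofs are collected in Appendix A.

## 2. OPTIMUM BIT LOADING UNDER A MASK

Subcarrier $i\in\{1,\dots,N\}$, $N\ge2$, has a known gain $H_i\ne0$, independent noise of variance $\sigma_i^2>0$, and a finite power limit $\bar P_i$. Put

$$c_i=\sigma_i^2/|H_i|^2,\qquad y_i=\bar P_i/c_i .$$

Thus $y_i$ is the largest SNR that the mask permits on subcarrier $i$.

A precoder $F\in\mathbb C^{N\times L}$ maps $L$ uncorrelated unit-power symbols to the subcarriers. The number of streams $L$ is free and may exceed $N$. Let $A=\operatorname{diag}(H_i/\sigma_i)F$, with columns $a_1,\dots,a_L$. The power of subcarrier $i$ is $c_i(AA^*)_{ii}$, so the mask is

$$(AA^*)_{ii}\le y_i,\qquad i=1,\dots,N. \tag{1}$$

The best receive filter for stream $j$ is the minimum mean square error (MMSE) filter, which gives

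$$\mathrm{SINR}_j=a_j^*\Big(I+\sum_{l\in J_j}a_la_l^*\Big)^{-1}a_j . \tag{2}$$

For a *linear receiver*, $J_j=\{l:l\ne j\}$. For a *decision feedback receiver* with error-free cancellation, $J_j=\{l:l<j\}$. To treat both together, we set

$$\nu=2,\quad \varphi(t)=\frac{t}{1+t}\quad\text{(linear)},\qquad\quad \nu=1,\quad\varphi(t)=\ln(1+t)\quad\text{(decision feedback)}.$$

In both cases $\varphi(0)=0$ and $\varphi'(t)=(1+t)^{-\nu}$. A vector $g\in[0,\infty)^L$ is *achievable* if some $A$ satisfies (1) and $\mathrm{SINR}_j\ge g_j$ for all $j$.

A *constellation table* consists of integer rates $0=R_0<R_1<\dots<R_M$ and thresholds $0=\gamma_0<\gamma_1<\dots<\gamma_M$. A stream may carry $R_k$ bits if its SINR is at least $\gamma_k$. The thresholds express the BER requirement, with residual interference treated as noise. The table need not be convex. The *gap table*, which is used in [1], is

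$$R_k=k,\qquad \gamma_k=\Gamma(2^k-1),\qquad M=b_{\max}, \tag{3}$$

where we assume $\Gamma\ge1$.

We consider two problems, each over all $L$, all precoders satisfying (1), and all assignments of constellations. The first is to find the largest number of bits per OFDM symbol, denoted by $B^*$. The second is to find the least total power $P^*(B)$ that carries at least $B$ bits.

Complexity is measured in arithmetic operations and comparisons. For decision feedback, $\ln$ and $\exp$ also count as single operations.

## 3. MATHEMATICAL TOOLS

### a) Majorization

Write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. Let $a$ and $b$ be nonnegative vectors, padded with zeros to the same length. Weak majorization $a\prec_w b$ is equivalent to

$$\sum_i(a_i-t)^+\le\sum_i(b_i-t)^+\qquad\text{for all }t\ge0. \tag{4}$$

Majorization $a\prec b$ means that, in addition, the sums are equal. We use the following standard facts [12].

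- If $a\prec b$, then $\sum v(a_i)\le\sum v(b_i)$ for every convex $v$.
- If $a\prec_w b$, then $a\le a'\prec b$ for some vector $a'$.
- (Schur-Horn) The diagonals of the Hermitian matrices with spectrum $b$ are exactly the vectors $a\prec b$. In dimension $K$, each such diagonal is obtained from $\operatorname{diag}(b)$ by permutations and at most $K-1$ plane rotations [13].

The next lemma is known from [3-5]. Functions are applied to vectors entrywise.

**Lemma 1:** Let $s$ be the spectrum of $A^*A$. Then $\varphi(\mathrm{SINR})\prec\varphi(s)$. Conversely, for every $e\prec\varphi(s)$ there is a unitary $V$ such that $AV$ has $\varphi(\mathrm{SINR})=e$.

### b) The balance equation

**Some definitions:**

For a nonnegative vector $a$, define the counting function $N_a(t)=|\{i:a_i>t\}|$.

Define $\mathcal U$ as the set of continuously differentiable functions $u$ on $[0,\infty)$ with $u(0)=0$ and $u'>0$ such that

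$$u'(t)\ \text{is nonincreasing},\qquad (1+t)^\nu u'(t)\ \text{is nondecreasing}. \tag{5}$$

Condition (5) says that $u$ is concave in $t$ and convex in $\varphi(t)$. Both $u(t)=t$ and $u=\varphi$ belong to $\mathcal U$.

For a real step function $D$ of bounded support, define $Z_D$ as the continuous solution of

$$Z'(t)=\frac{\nu\,Z(t)^+}{1+t}-D(t),\qquad Z(t)=0\ \text{ for all large }t. \tag{6}$$

We call (6) the *balance equation*. Its right side is Lipschitz in $Z$, so the solution exists and is unique. It is integrated from large $t$ down to zero by the two rules

$$Z'=-D\quad\text{while }Z\le0,\qquad\qquad(\varphi'Z)'=-\varphi'D\quad\text{while }Z\ge0. \tag{7}$$

On an interval where $D$ is constant, this takes $O(1)$ operations.

**Lemma 2:** For every such $D$,

$$Z_D(0)=\min\Big\{\int_0^\infty D(t)u'(t)\,dt:\ u\in\mathcal U,\ u'(0)=1\Big\}. \tag{8}$$

In particular, $Z_D(0)$ is a concave and nondecreasing function of $D$.

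Classes of functions with two-sided bounds on $-u''/u'$ were studied by Meyer [14] in the theory of stochastic dominance. Lemma 2 is a form of his backward rule for finding the extremal function.

### c) Convex integer minimization

We also use the following result of [15]. In a fixed dimension, a convex function given by a comparison oracle can be minimized over the integer points of a ball of radius $\rho\ge2$ with $(\log\rho)^{O(1)}$ oracle calls and operations. It is proved there for conic functions, a class that contains the convex functions. It is needed only for Theorem 2(b).

## 4. SOLVING THE PROBLEM

### a) The SINR region

The spectrum $s$ of $AA^*$ is subject to two requirements. It must majorize the subcarrier SNRs, and $\varphi(s)$ must weakly majorize $\varphi(g)$. Spreading the eigenvalues helps the strongest streams, but it decreases $\sum\varphi(s_i)$. The balance equation resolves this conflict.

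**Lemma 3:** Let $D=N_y-N_g$, $Z=Z_D$ and $K=\max(N,L)$. There is a vector $s\in[0,\infty)^K$ such that, apart from finitely many $t$,

$$N_s(t)=\begin{cases}N_g(t)&\text{if }Z(t)<0,\\ N_y(t)&\text{if }Z(t)\ge0.\end{cases} \tag{9}$$

For every $t\ge0$ it satisfies

$$\sum_i(s_i-t)^+-\sum_i(y_i-t)^+=Z(t)^-, \tag{10}$$

$$\sum_i\big(\varphi(s_i)-\varphi(t)\big)^+-\sum_j\big(\varphi(g_j)-\varphi(t)\big)^+=\varphi'(t)Z(t)^+. \tag{11}$$

A negative $Z(t)$ is thus power borrowed from weaker subcarriers. A positive $Z(t)$ is an SINR surplus passed to weaker streams. Only one of the two is needed at each level $t$.

**Theorem 1:** For either receiver, any mask and any $g\in[0,\infty)^L$, the following statements are equivalent.

a) The vector $g$ is achievable.

b) $\displaystyle\sum_{j=1}^L u(g_j)\le\sum_{i=1}^N u(y_i)$ for every $u\in\mathcal U$.

c) $Z_D(0)\ge0$, where $D=N_y-N_g$.

After $y$ and $g$ are sorted, condition (c) is tested and the vector $s$ is found in $O(N+L)$ operations. For the linear receiver, every achievable $g$ is attained by a precoder and a receiver that each consist of diagonal scalings, permutations and fewer than $2\max(N,L)$ plane rotations.

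### b) Exact maximum bit rate

Describe a loading by $n=(n_1,\dots,n_M)$, where $n_k$ is the number of streams carrying at least $R_k$ bits. Then $n_1\ge\dots\ge n_M\ge0$, and the number of bits is

$$B(n)=\sum_{k=1}^M r_kn_k,\qquad r_k=R_k-R_{k-1}.$$

Call $[\gamma_{k-1},\gamma_k)$ the $k$th *band*. The function $D$ of Theorem 1 becomes

$$D_n(t)=N_y(t)-n_k\ \text{ in band }k,\qquad D_n(t)=N_y(t)\ \text{ for }t\ge\gamma_M. \tag{12}$$

Define $\Psi(n)=Z_{D_n}(0)$ for all $n\in\mathbb R^M$. By Lemma 2, $\Psi$ is concave and nonincreasing. By Theorem 1, the achievable loadings are exactly the integer points of the convex set

$$\{n:\ n_1\ge\dots\ge n_M\ge0,\ \ \Psi(n)\ge0\}. \tag{13}$$

Taking $u=\varphi$ in Theorem 1 shows that the number of streams is at most

$$\bar L=\Big\lfloor\sum_i\varphi(y_i)\big/\varphi(\gamma_1)\Big\rfloor .$$

For the linear receiver, $\bar L\le(1+1/\gamma_1)N$, which is at most $2N$ for the gap table.

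Within band $k$, equation (6) depends on the loading only through $n_k$. Let $T_{k,p}(z)$ be its solution at $\gamma_{k-1}$ when $Z(\gamma_k)=z$ and $n_k=p$. Put $T_{k,p}(-\infty)=-\infty$.

**Algorithm 1: Optimum loading over all precoders**

The indices range over $0\le p\le\bar L$ and $0\le j\le R_M\bar L$. Entries that are not assigned a value equal $-\infty$.

**Step 1-** Sort $y$ and compute the prefix sums of $y_i$ and of $\varphi(y_i)$.

**Step 2-** For every $p$, set
$$W_{M+1}(p,0)=\frac1{\varphi'(\gamma_M)}\sum_i\big(\varphi(y_i)-\varphi(\gamma_M)\big)^+ .$$

**Step 3-** For $k=M,\dots,1$, for increasing $p$, and for every $j$, set
$$W_k(p,j)=\max\Big\{W_k(p-1,j),\ \ T_{k,p}\big(W_{k+1}(p,\,j-r_kp)\big)\Big\}. \tag{14}$$

**Step 4-** Return the largest $j$ with $W_1(\bar L,j)\ge0$. Recover $n$ by backtracking, and obtain $s$ from (9).

**Stop**

**Theorem 2:** Let the mask be arbitrary.

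a) For either receiver and any table, Algorithm 1 finds $B^*$ and an optimal loading in
$$O\big(N\log N+MR_M(\bar L+1)^2\log N\big)$$
operations. For the linear receiver and the gap table, this is $O(b_{\max}^2N^2\log N)$.

b) For the linear receiver and any fixed table, $B^*$ and an optimal loading can be found in $O(N\log N)$ operations. The implied constant depends on the table.

Part (b) rests on fixed-dimension integer programming and is an asymptotic statement. Algorithm 1 is the method intended for use.

**Remark 1:** Joint precoding of many OFDM symbols gains fewer than $R_M$ bits per symbol, regardless of $N$. Indeed, using $q$ symbols multiplies $N_y$ by $q$. By (8), if $n$ is achievable over $q$ symbols, then $n/q$ lies in (13). Hence $\lfloor n/q\rfloor$ is achievable in one symbol, and it carries more than $B(n)/q-R_M$ bits.

### c) Minimum total power

**Theorem 3:** For either receiver, any table and any mask, let $1\le B\le B^*$ and $0<\varepsilon\le1$. One can find a loading with at least $B$ bits, and subcarrier powers within the mask under which it is achievable, with total power at most $(1+\varepsilon)P^*(B)$. The number of operations is polynomial in $N$, $\bar L$, $R_M$, $1/\varepsilon$ and $\log\Lambda$, where
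$$\Lambda=\frac{\sum_i\bar P_i}{\gamma_1\min_ic_i}.$$

Only the total power is approximated. The rate, the mask and the SINR thresholds are met without error.

### d) An analytical loading and the cost of integer bits

For the gap table, the rate with real-valued bits and the best conventional rate are

$$C=\sum_i\log_2(1+y_i/\Gamma),\qquad B_{\rm diag}=\sum_i\min\big\{b_{\max},\lfloor\log_2(1+y_i/\Gamma)\rfloor\big\}.$$

Define $\ell$ as the piecewise linear function with nodes $\ell(\gamma_k)=k$, and define

$$\hat n_k=\left\lfloor\frac{1}{\gamma_k-\gamma_{k-1}}\sum_i\big(\min(y_i,\gamma_k)-\gamma_{k-1}\big)^+\right\rfloor, \tag{15}$$

$$\kappa=1-\frac{1+\ln\ln2}{\ln2}=0.08607\ldots$$

With floor and logarithm operations, as in [1], each $y_i$ is assigned to its band in constant time. Hence (15) takes $O(N+b_{\max})$ operations.

**Theorem 4:** Consider the linear receiver and the gap table, and assume $y_i\le\gamma_M$ for all $i$.

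a) The loading $\hat n$ is achievable, and
$$C-\kappa N-b_{\max}<B(\hat n)\le B^*\le C .$$

b) If every $y_i$ equals $y_0$, then $\hat n$ is optimal and $B^*=\lfloor N\ell(y_0)\rfloor$. In particular, $B^*=\lfloor C-\kappa N\rfloor$ when $1+y_0/\Gamma=2^{k-1}/\ln2$ with $1\le k\le M$. Thus $\kappa$ cannot be reduced.

By comparison, $C-B_{\rm diag}$ approaches $N$ when every $y_i$ lies just below a threshold.

### e) Comparison with earlier methods

a) The method of [1] is faster than Algorithm 1, but it is confined to diagonal transceivers, which cannot exceed $B_{\rm diag}$. Theorems 2 and 3 cover every rate up to $B^*$.

b) The total-power theory of [3-7] involves the single majorization relation of Lemma 1. A mask adds a second relation on a different scale. Lemma 3 solves the two simultaneously.

c) The bound $B^*\le C$ is essentially the diagonal optimality result of [8]. It is the case $u(t)=\log_2(1+t/\Gamma)$ of Theorem 1(b).

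d) Collecting unused power, as (15) does, is the idea of [9-11]. On a flat channel, the rate $\lfloor N\ell(y_0)\rfloor$ is the one attained by orthogonal spreading in [10]. Theorem 4 adds a guarantee for frequency-selective channels and shows that, on a flat channel, no linear transceiver does better, even with $L>N$.

## 5. NUMERICAL EXAMPLES

Both examples use the linear receiver and the gap table with $b_{\max}\ge4$.

**Example 1:** Let $\Gamma=1$ and $y=(13,7,2)$. The real-valued rates are approximately $(3.81,\,3,\,1.58)$. We have $B_{\rm diag}=7$ and $C=\log_2336<9$.

Consider the bits $(4,2,2)$, so that $g=(15,3,3)$. Rule (7) gives

| $t$ | 15 | 13 | 7 | 5 | 3 | 2 | 0 |
|---|---|---|---|---|---|---|---|
| $Z(t)$ | 0 | −2 | −2 | 0 | 4/3 | 0 | 0 |

Hence $B^*=8$. Formula (9) gives $s=(15,5,2)$, and a corresponding matrix is

$$A=\begin{pmatrix}2\sqrt3&-1/\sqrt2&-1/\sqrt2\\ \sqrt3&\sqrt2&\sqrt2\\ 0&1&-1\end{pmatrix}.$$

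Its squared row norms are $13,7,2$ and its SINRs are $15,3,3$.

Rounding the real-valued rates does not find this optimum. The bits $(4,3,1)$ violate Theorem 1(b) for $u(t)=t$, since $23>22$. The bits $(3,3,2)$ violate it for $u=\varphi$, since $5/2>415/168$.

A diagonal covariance cannot attain the optimum either. Its eigenvalues would be at most $13,7,2$. By Lemma 1, each stream would carry at most 3 bits and $\sum\varphi(g_j)\le415/168$. However, 8 bits in streams of at most 3 bits require $\sum\varphi(g_j)\ge5/2$.

**Example 2:** Let $N=1024$ and $1+y_i/\Gamma=7.6$ for all $i$. Conventional loading carries 2048 bits, and $C\approx2996.2$. By Theorem 4, the maximum over all linear transceivers is exactly $\lfloor1024\times2.9\rfloor=2969$ bits.

## 6. CONCLUSION

We determined the SINR region of precoded OFDM under per-subcarrier power limits, for linear and ideal decision feedback receivers. One scalar equation decides achievability and supplies the spectrum of a suitable precoder. In the SINR threshold model, this yields the exact maximum bit rate for every constellation table. For linear receivers and the gap table with a non-limiting $b_{\max}$, the worst-case loss due to integer bits tends to $\kappa$ per subcarrier as $N$ grows with $b_{\max}$ fixed. For total power under a mask we obtained an approximation scheme. We do not know whether its dependence on $1/\varepsilon$ can be made polylogarithmic when the table is part of the input.

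## APPENDIX A

**Proofs of the Lemmas and Theorems**

### Proof of Lemma 1

For the linear receiver, the matrix inversion lemma gives

$$\varphi(\mathrm{SINR}_j)=a_j^*(I+AA^*)^{-1}a_j=[\varphi(A^*A)]_{jj}.$$

Replacing $A$ by $AV$ conjugates $\varphi(A^*A)$ by $V$. Both claims therefore follow from the Schur-Horn theorem.

For decision feedback, write $I+A^*A=G^*G$ with $G$ upper triangular. Let $A_j$ consist of the first $j$ columns of $A$. Then

$$1+\mathrm{SINR}_j=\frac{\det(I+A_j^*A_j)}{\det(I+A_{j-1}^*A_{j-1})}=|G_{jj}|^2 .$$

Weyl's inequalities [12] state that the logarithms of the moduli of the eigenvalues of $G$ are majorized by the logarithms of its singular values. This is the first claim.

The generalized triangular decomposition [16] states that every positive vector obeying these inequalities is the diagonal of an upper triangular matrix $U^*GV$, with $U$ and $V$ unitary. This matrix is a triangular factor of $I+(AV)^*(AV)$, which gives the second claim. ∎

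### Proof of Lemma 2

Let $u\in\mathcal U$ with $u'(0)=1$. By (5), $u'$ is locally Lipschitz, and almost everywhere

$$u''(t)=-\frac{\nu\,\theta(t)}{1+t}u'(t)\qquad\text{with }0\le\theta(t)\le1 .$$

Writing $Z=Z_D$ and using (6),

$$(u'Z)'=-u'D+\frac{\nu u'}{1+t}\,(Z^+-\theta Z)\ \ge\ -u'D. \tag{A1}$$

Integration over $[0,\infty)$ gives $Z(0)\le\int Du'$.

Now let $\theta$ be the indicator function of $\{Z>0\}$, and define $u$ by

$$u(0)=0,\qquad u'(t)=\exp\Big(-\nu\int_0^t\frac{\theta(\tau)}{1+\tau}\,d\tau\Big).$$

This $u$ belongs to $\mathcal U$ and makes (A1) an equality, which proves (8). Finally, the right side of (8) is a minimum of linear nondecreasing functionals of $D$. ∎

### Proof of Lemma 3

Consider an open interval on which $N_y$ and $N_g$ are constant. If $D\ne0$ there, then $Z'=-D$ at every zero of $Z$. All zeros are crossed in the same direction, so there is at most one. If $D=0$ there, uniqueness of solutions implies that $Z$ either has no zero or vanishes identically.

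Hence finitely many points divide $(0,\infty)$ into open intervals on each of which $N_y$ and $N_g$ are constant, and $Z$ is positive, negative or identically zero. In the last case (6) gives $D=0$.

Let $Q(t)$ be the right side of (9). It is constant on each of these intervals. We show that it cannot increase at a dividing point $h$.

If $Z(h)\ne0$, then $Q$ equals the same nonincreasing function on both sides of $h$.

If $Z(h)=0$, consider the interval immediately to the left of $h$. The left derivative of $Z$ at $h$ is $-D(h-)$, and there are three cases.

- If $D>0$ on this interval, then $Z>0$ on it and $Q=N_y>N_g$.
- If $D<0$, then $Z<0$ and $Q=N_g>N_y$.
- If $D=0$, then $Q=N_y=N_g$.

In all three cases

$$Q(h-)=\max\{N_y(h-),N_g(h-)\}\ge Q(h+).$$

Thus $Q$ is nonincreasing, takes integer values in $[0,K]$, and vanishes for large $t$. Apart from the dividing points, it is therefore the counting function of a vector $s\in[0,\infty)^K$.

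On each interval we claim that

$$(Z^-)'=N_y-Q,\qquad(\varphi'Z^+)'=\varphi'\,(N_g-Q). \tag{A2}$$

If $Z<0$, then $Q=N_g$. The first identity is the first rule of (7), and both sides of the second vanish. If $Z>0$, then $Q=N_y$. Both sides of the first identity vanish, and the second is the second rule of (7). If $Z\equiv0$, then $Q=N_y=N_g$ and all terms vanish.

The functions $Z^-$ and $\varphi'Z^+$ are continuous and vanish for large $t$. For any nonnegative vector $a$,

$$\int_t^\infty N_a=\sum_i(a_i-t)^+,\qquad\int_t^\infty N_a\varphi'=\sum_i\big(\varphi(a_i)-\varphi(t)\big)^+ .$$

Integrating (A2) from $t$ to $\infty$ now gives (10) and (11). ∎

### Proof of Theorem 1

*(a) implies (b).* Let $A$ achieve $g$, let $s$ be the spectrum of $A^*A$, and let $u\in\mathcal U$. The function $u\circ\varphi^{-1}$ is increasing and convex. By Lemma 1,

$$\sum_ju(g_j)\le\sum_ju(\mathrm{SINR}_j)\le\sum_lu(s_l).$$

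Since $u(0)=0$, the last sum equals $\operatorname{tr}u(AA^*)$. The diagonal of $AA^*$ is majorized by its spectrum, and $u$ is concave and increasing. Therefore

$$\operatorname{tr}u(AA^*)\le\sum_iu\big((AA^*)_{ii}\big)\le\sum_iu(y_i).$$

*(b) implies (c).* We have $\int Du'=\sum_iu(y_i)-\sum_ju(g_j)$, so this follows from Lemma 2.

*(c) implies (a).* Pad $y$ and $g$ with zeros to length $K=\max(N,L)$, and take $s$ from Lemma 3. The right side of (10) is nonnegative, and it vanishes at $t=0$ because $Z(0)\ge0$. By (4), $y\prec s$. Similarly, (11) gives $\varphi(g)\prec_w\varphi(s)$. Choose $e$ with $\varphi(g)\le e\prec\varphi(s)$.

By the Schur-Horn theorem, there is an orthogonal $U$ such that $U\operatorname{diag}(s)U^T$ has diagonal $y$. By Lemma 1, there is a unitary $V$ such that

$$A=U\operatorname{diag}(\sqrt s)\,V \tag{A3}$$

has $\varphi(\mathrm{SINR})=e$. The squared row norms of $A$ are the entries of $y$.

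The rows after the $N$th are zero, and deleting them changes no SINR. Deleting the columns after the $L$th cannot increase a row norm and, by (2), cannot decrease a remaining SINR. The resulting $N\times L$ matrix achieves $g$.

*Complexity.* There are at most $N+L+1$ intervals on which $N_y$ and $N_g$ are both constant. On each of them, (7) and (9) take $O(1)$ operations.

For the linear receiver, $U$ and $V$ both come from the Schur-Horn theorem, so each needs at most $K-1$ plane rotations. The MMSE receiver for (A3) is $V^T\operatorname{diag}\big(\sqrt{s_i}/(1+s_i)\big)U^T$. Setting the padded symbols and the padded receiver inputs to zero only removes interference and noise, so the same receiver meets the targets. ∎

### Proof of Theorem 2

*Evaluation of $T_{k,p}$.* We first show that $T_{k,p}(z)$ can be computed in $O(\log N)$ operations for any real $p$ and $z$. In band $k$, put $D=N_y-p$ and

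$$X(t)=\int_t^{\gamma_k}D,\qquad Y(t)=\int_t^{\gamma_k}D\varphi' .$$

From the prefix sums, $X$ and $Y$ are evaluated in $O(1)$ operations at an entry of the sorted vector $y$, and in $O(\log N)$ operations elsewhere. Between consecutive entries, $X$ is affine in $t$ and $Y$ is affine in $\varphi(t)$. By (7), $Z-X$ is constant while $Z\le0$, and $\varphi'Z-Y$ is constant while $Z\ge0$.

The function $D$ is nonincreasing in the band. Hence the band has an upper part where $D\le0$ and a lower part where $D\ge0$, either of which may be empty. Follow the solution as $t$ decreases. In the upper part, once $Z\le0$ it remains so. In the lower part, once $Z\ge0$ it remains so.

Each part therefore contains at most one change between the two rules of (7). Since $X$ and $Y$ are monotone on each part, this change is located by a binary search followed by the solution of one affine equation in $t$ or in $\varphi(t)$.

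*Part (a).* We claim that $W_k(p,j)$ is the largest value of $Z(\gamma_{k-1})$ over all integers $n_k,\dots,n_M$ with

$$p\ge n_k\ge\dots\ge n_M\ge0,\qquad\sum_{l\ge k}r_ln_l=j .$$

Above $\gamma_M$ we have $D=N_y\ge0$, so $Z\ge0$ there and (7) gives the value in Step 2. This proves the claim for $k=M+1$.

For the induction step, either $n_k\le p-1$ or $n_k=p$. The first case gives the first term of (14). In the second case, $T_{k,p}$ is increasing, because two solutions of the same scalar Lipschitz equation cannot cross. The best choice of $n_{k+1},\dots,n_M$ is therefore the one with the largest $Z(\gamma_k)$. This gives the second term of (14).

Every achievable loading has $n_1\le\bar L$. By (13), Step 4 returns $B^*$. There are $M(\bar L+1)(R_M\bar L+1)$ entries in Step 3, each costing $O(\log N)$ operations.

*Part (b).* For an integer $B$, define on $\mathbb R^M$

$$f(n)=\max\{-\Psi(n),\ B-B(n),\ n_2-n_1,\ \dots,\ n_M-n_{M-1},\ -n_M\}.$$

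By Lemma 2, $f$ is convex. After Step 1, it is evaluated in $O(M\log N)$ operations by composing the maps $T_{k,n_k}$.

The integer points with $f\le0$ are exactly the achievable loadings with at least $B$ bits. They lie in a ball of radius $O(N)$, because the table is fixed and $\bar L\le(1+1/\gamma_1)N$. By Section 3-c, such a point is found, or shown not to exist, in $(\log N)^{O(1)}$ operations. Bisection on $B$ adds a factor $O(\log N)$. The total cost is dominated by Step 1. ∎

### Proof of Theorem 3

Put $\delta=\varepsilon/4$. For a trial value $P$, we construct a procedure that either fails or returns a valid solution of power at most $(1+2\delta)P$. It will succeed whenever $P\ge P^*(B)$.

*Schedules.* Mark on the $t$ axis the thresholds $\gamma_k$ and, for each $i$, the points

$$\min\Big\{y_i,\ \frac{q\,\delta P}{Nc_i}\Big\},\qquad q=0,\dots,\lceil N/\delta\rceil . \tag{A4}$$

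These points bound $m\le N\lceil N/\delta\rceil+M$ intervals. A *schedule* assigns to each interval $I$ a set $E_I\subseteq\{i:y_i\ge\sup I\}$. Its cost is

$$\sum_I|I|\sum_{i\in E_I}c_i ,$$

where $|I|$ is the length of $I$. The schedule *supports* a loading $n$ if $Z_D(0)\ge0$, where $D$ is given by (12) with $N_y$ replaced by the function equal to $|E_I|$ on $I$ and to zero beyond the last marked point.

Suppose that a schedule supports $n$. Put $x_i=\sum_{I:\,i\in E_I}|I|$. Then $x_i\le y_i$, and $\sum c_ix_i$ is the cost of the schedule. For $u\in\mathcal U$ the derivative $u'$ is nonincreasing, so

$$u(x_i)\ge\sum_{I:\,i\in E_I}\int_Iu' .$$

Summing over $i$ and using Lemma 2 gives condition (b) of Theorem 1 with $x$ in place of $y$. Hence $n$ is achievable under the subcarrier powers $c_ix_i$.

Conversely, suppose $P\ge P^*(B)$, and let $A$ be an optimal design. One exists because $L\le\bar L$ and (1) defines a compact set. Round each $(AA^*)_{ii}$ up to the next point $x_i$ of its own list (A4). This adds at most $\delta P$ to the total power. By Theorem 1, the schedule $E_I=\{i:x_i\ge\sup I\}$ supports the optimal loading, and its cost is at most $(1+\delta)P$.

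*Search over schedules.* Only the sizes $|E_I|$ affect $Z$. For each size we may therefore use the eligible subcarriers with the smallest $c_i$. Round the cost of each interval up to a multiple of $\delta P/m$, which adds at most $\delta P$ in total.

Process the intervals from the top down. The state consists of:

- the current stream count, which is at most $\bar L$;
- the number of bits accumulated, which is at most $R_M\bar L$;
- the rounded cost, which is restricted to at most $m(1+2\delta)/\delta$ units.

On entering band $k$, choose $n_k$ at least equal to the current count and add $r_kn_k$ bits. On each interval, choose $|E_I|$ and update $Z$ by (7). As in the proof of Theorem 2, it suffices to keep the largest $Z$ for each state.

The procedure succeeds if some final state has at least $B$ bits and $Z\ge0$. By the two preceding arguments, it has the required properties. Its operation count is polynomial in $N$, $\bar L$, $R_M$ and $1/\delta$, since $M\le R_M$.

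*Choice of $P$.* Apply Theorem 1 with $u(t)=t$ to the subcarrier SNRs of an optimal design. Their sum is at least $\gamma_1$, so

$$P_0:=\gamma_1\min_ic_i\le P^*(B)\le\Lambda P_0 .$$

Try $P=P_0(1+\delta)^q$ for $q=0,1,\dots$ until the first success. This takes $O(1+\delta^{-1}\log\Lambda)$ trials. At the first success, $P\le(1+\delta)P^*(B)$. The returned power is therefore at most

$$(1+\delta)(1+2\delta)P^*(B)\le(1+\varepsilon)P^*(B).\qquad∎$$

### Proof of Theorem 4

*Part (a).* The quantity inside the floor in (15) is the average of $N_y$ over band $k$. Since $N_y$ is nonincreasing, $\hat n_1\ge\dots\ge\hat n_M\ge0$.

For $u\in\mathcal U$, both $N_y$ and $u'$ are nonincreasing. Chebyshev's integral inequality gives

$$\int_{\gamma_{k-1}}^{\gamma_k}N_yu'\ \ge\ \hat n_k\int_{\gamma_{k-1}}^{\gamma_k}u' .$$

Summing over $k$ and applying Lemma 2 gives $\Psi(\hat n)\ge0$. Hence $\hat n$ is achievable.

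The $M$ band averages add up to $\sum_i\ell(y_i)$, so

$$B(\hat n)>\sum_i\ell(y_i)-M .$$

If $1+y_i/\Gamma=2^{k-1}\tau$ with $1\le\tau\le2$, then

$$\log_2(1+y_i/\Gamma)-\ell(y_i)=\log_2\tau-\tau+1\le\kappa, \tag{A5}$$

with equality at $\tau=1/\ln2$. This proves the lower bound.

The function $u(t)=\log_2(1+t/\Gamma)$ belongs to $\mathcal U$ because $\Gamma\ge1$, and it satisfies $u(\gamma_k)=k$. Theorem 1(b) gives $B^*\le C$.

*Part (b).* Let $\gamma_{k-1}\le y_0\le\gamma_k$. Formula (15) gives $B(\hat n)=\lfloor N\ell(y_0)\rfloor$.

For the converse, define $v$ on $[1,\infty)$ as follows. For $l=1,2,\dots$ and $2^{l-1}\le x\le2^l$, put

$$v(x)=\begin{cases}l-2+x/2^{l-1}&\text{if }l\equiv k\pmod2,\\ l+1-2^l/x&\text{otherwise.}\end{cases}$$

In both cases $v(2^{l-1})=l-1$ and $v(2^l)=l$. A piece of the second type has slope $2^{2-l}$ at its left end and $2^{-l}$ at its right end. These are the slopes of the adjacent linear pieces, so $v$ is continuously differentiable.

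Put $u(t)=v(1+t/\Gamma)$. Then $u(0)=0$ and $u'>0$. On each piece, $-u''/u'$ equals either $0$ or $2/(\Gamma+t)$, and both values lie in $[0,\,2/(1+t)]$. Hence $u\in\mathcal U$.

Moreover, $u(\gamma_l)=l$ for every $l$, and $u=\ell$ on $[\gamma_{k-1},\gamma_k]$. By Theorem 1(b), every achievable loading carries at most $Nu(y_0)=N\ell(y_0)$ bits. Thus $B^*=\lfloor N\ell(y_0)\rfloor$. The last assertion follows from the equality case of (A5). ∎
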